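# A short proof of the large-sample optimality of a nearest-neighbor-based ensemble classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mojirsheibani and Pouliot combine several classifiers by a nearest neighbor vote among their vectors of predictions, choosing the number of neighbors by re-substitution. We give a short proof of their theorem that this rule is asymptotically optimal. The proof applies one elementary inequality twice: to the choice of the number of neighbors, and to the vote. It gives a distribution-free finite-sample bound, and one of the two original assumptions turns out to be automatic. We also show that the two-sided limit in the theorem requires the optimal combination to be defined conditionally on the data. The comparison with the best individual classifier holds with or without this conditioning.

**Keywords:** Combined classifiers, nearest neighbors, empirical distribution, asymptotics.

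## 1 Introduction

Let $(\boldsymbol\chi,Y)$ be a random pair consisting of a covariate $\boldsymbol\chi$ in a metric space $\mathcal F$ and a label $Y\in\{0,1\}$. The label is to be predicted from $\boldsymbol\chi$ and a sample $\mathbb T_n$ of $n$ independent copies of the pair. Suppose that $J\ge1$ procedures are available, producing classifiers $\widehat g_{n,1},\dots,\widehat g_{n,J}:\mathcal F\to\{0,1\}$. A combined classifier applies a map $G:\{0,1\}^J\to\{0,1\}$ to their predictions. The goal is to learn a map that does about as well as the best one.

Two kinds of combination are relevant here. The first takes a vote among the observations whose predictions match those of $\boldsymbol\chi$. It was studied by Mojirsheibani [8], Balakrishnan and Mojirsheibani [1], and Cholaquidis et al. [5]; Biau et al. [3] treat regression. The second, due to Mojirsheibani and Pouliot [9], takes a vote among the $k$ observations whose predictions are nearest to those of $\boldsymbol\chi$, with $k$ chosen from the data. Its optimality is Theorem 1 of [9].

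The only earlier proof we know is the one in [9], which reduces the second kind of rule to the first by letting $k$ depend on $\boldsymbol\chi$. It uses Hoeffding's inequality, the Borel–Cantelli lemma, a lemma on plug-in classifiers, and a bound on the inverse moment of the number of matches. The proof below uses none of these. It compares the selected rule with the rule for a *fixed* $k$. The selection of $k$ and the vote of $k$ neighbors are then both minimizations of an empirical error on a finite set, and one variance bound controls both.

The ingredients are classical. Lemma 1 joins the usual comparison for empirical error minimization (Devroye et al. [6], Ch. 8) to the usual bound on the $L_1$ error of an empirical distribution (see Berend and Kontorovich [2]). The idea of controlling the choice of $k$ by this $L_1$ error is already in display (17) of [9]. Splitting according to whether all $k$ neighbors are close is standard; see, for example, Chaudhuri and Dasgupta [4]. No result of [9] is used.

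Section 2 states the theorem. Section 3 gives two examples that show how its benchmark must be read. Section 4 contains the proofs.

## 2 Main results

Write $\mathbf g_n=(\widehat g_{n,1},\dots,\widehat g_{n,J})$. Any internal randomization of these classifiers is counted as part of the sample on which they are trained. The benchmark in [9] is $\inf_G\mathbb P\{G(\mathbf g_n(\boldsymbol\chi))\ne Y\}$. According to whether or not $G$ may depend on $\mathbb T_n$, this is

$$
L_n^*=\mathbb E\Big[\min_G\mathbb P\{G(\mathbf g_n(\boldsymbol\chi))\ne Y\mid\mathbb T_n\}\Big]
\qquad\text{or}\qquad
L_n^\circ=\min_G\mathbb P\{G(\mathbf g_n(\boldsymbol\chi))\ne Y\},
$$

where the minima are over the finitely many maps $\{0,1\}^J\to\{0,1\}$. We treat both readings. Since the coordinate projections are among these maps,

$$
L_n^*\le L_n^\circ\le\min_{1\le j\le J}\mathbb P\{\widehat g_{n,j}(\boldsymbol\chi)\ne Y\}.\tag{1}
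$$

The rule of [9] is defined as follows. Split $\mathbb T_n$, independently of its values, into parts $\mathbb T_m$ and $\mathbb T_\ell$ of sizes $m$ and $\ell=n-m$. As in [9], both sizes tend to infinity with $n$. Denote the members of $\mathbb T_\ell$ by $(\boldsymbol\chi_i,Y_i)$, $1\le i\le\ell$, and put

$$
Z=\mathbf g_m(\boldsymbol\chi),\qquad Z_i=\mathbf g_m(\boldsymbol\chi_i),\qquad S=\#\{i\le\ell: Z_i=Z\}.
$$

For $z\in\{0,1\}^J$ and $1\le k\le\ell$, select the $k$ indices $i$ for which $Z_i$ is nearest to $z$ in Hamming distance. Distance ties are resolved, without looking at $Y_1,\dots,Y_\ell$, by a random element $U$ independent of everything else (see also Remark 4). Let $G_{n,k}(z)$ be the majority label of these $k$ neighbors, a tied vote giving $0$. The combined classifier is $G_{n,\widehat k}$, where $\widehat k$ minimizes the re-substitution error

$$
\widehat R_k=\frac1\ell\sum_{i=1}^\ell\mathbb I_{\{G_{n,k}(Z_i)\ne Y_i\}},\qquad1\le k\le\ell.\tag{2}
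$$

For a possibly random map $G$, write $L(G)=\mathbb P\{G(Z)\ne Y\}$. The assumptions of [9] are the following.

**Assumption A.** $S\to\infty$ in probability as $n\to\infty$.

**Assumption B.** The benchmark converges as $n\to\infty$. We call this $\mathrm B^*$ for $L_n^*$ and $\mathrm B^\circ$ for $L_n^\circ$.

In [9], Assumption B is phrased in terms of the error of the rule that predicts $1$ when $\mathbb E[2Y-1\mid\mathbf g_n(\boldsymbol\chi)]>0$. By the identity $\mathbb I_{\{G\ne Y\}}=Y-(2Y-1)G$, this error is $L_n^*$ if $\mathbb T_n$ is held fixed in the expectation, and $L_n^\circ$ otherwise. Assumption A is no restriction:

**Proposition 1** *For every $k\ge1$, $\mathbb P\{S<k\}\le2^Jk/(\ell+1)$. Thus Assumption A always holds.*

**Theorem 1** *For every distribution of $(\boldsymbol\chi,Y)$, all individual classifiers, and every $1\le k\le\ell$,*

$$
0\le L(G_{n,\widehat k})-L_m^*\le\sqrt{\frac{2^{J+1}}{\ell}}+\sqrt{\frac2k}+\mathbb P\{S<k\}.\tag{3}
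$$

*Consequently, as $n\to\infty$:*

*(i) Under $\mathrm B^*$, $\;L(G_{n,\widehat k})-L_n^*\to0$.*

*(ii) Under $\mathrm B^\circ$, $\;\limsup\,[L(G_{n,\widehat k})-L_n^\circ]\le0$, and this difference tends to $0$ if and only if $L_m^\circ-L_m^*\to0$.*

*(iii) Under either form of Assumption B,*

$$
\limsup_{n\to\infty}\max_{1\le j\le J}\Big[L(G_{n,\widehat k})-\mathbb P\{\widehat g_{n,j}(\boldsymbol\chi)\ne Y\}\Big]\le0.
$$

**Remark 1** Parts (i) and (iii) are Theorem 1 of [9] with the benchmark $L_n^*$. This is the reading on which the proof in [9] relies, since its binomial calculation is conditional on $\mathbb T_m$ and it uses the benchmark as a lower bound for data-dependent maps. The notation of [9] does not display this conditioning. If it is taken literally, so that the benchmark is $L_n^\circ$, then the two-sided limit is false in general, as Section 3 shows. Parts (ii) and (iii) prove the rest of the literal statement and say exactly when that limit holds.

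**Remark 2** Fixing $k$ also avoids a gap. The proof of Lemma 1 in [9] bounds the expected error of the best of $G_{n,1},\dots,G_{n,\ell}$ by the error of the rule that uses $k=S$ whenever $S>0$. But $S$ varies with $\boldsymbol\chi$, so that rule need not be one of the $\ell$ candidates.

**Remark 3** With $r=2^J/\ell$, one has the distribution-free bound $L(G_{n,\widehat k})-L_m^*\le5r^{1/3}$. This is trivial for $r>1$. For $r\le1$, take $k=\lceil r^{-2/3}\rceil\le\min(\ell,2r^{-2/3})$ in (3) and use Proposition 1. The proofs also apply unchanged to $M$ classes with a plurality vote, once $2^{J+1}$, $2/k$ and $2^J$ in (3) and Proposition 1 are replaced by $M^{J+1}$, $M/k$ and $M^J$.

**Remark 4** As in the proof in [9], each $G_{n,k}$ above is a single map on $\{0,1\}^J$. One could instead break distance ties afresh for each $i$ in (2) and for the new observation. Theorem 1 then remains true, with $2\sqrt{(\log\ell)/\ell}+4/\ell$ added to the right side of (3).

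## 3 Numerical examples

In both examples $J=1$, $\boldsymbol\chi$ is uniform on $\mathcal F=\{0,1\}$, and the limits are computed exactly. Assumptions A, $\mathrm B^*$ and $\mathrm B^\circ$ all hold, yet the combined classifier does strictly better than $L_n^\circ$ in the limit.

**Example A** *(A random relabeling).*

Let $Y=\boldsymbol\chi$, and let $\widehat g_{n,1}(x)$ be $x$ plus the sum of the training labels, modulo $2$. Given the data, the prediction determines $Y$, so $L_n^*=0$. Unconditionally, the prediction is independent of $Y$, so $L_n^\circ=1/2$. By Theorem 1(i), $L(G_{n,\widehat k})-L_n^\circ\to-1/2$.

**Example B** *(The 1-nearest neighbor classifier).*

Let $\mathbb P\{Y=\boldsymbol\chi\mid\boldsymbol\chi\}=3/4$, and let $\widehat g_{n,1}$ be the 1-nearest neighbor rule with ties broken by smallest index. With probability tending to one, both points of $\mathcal F$ occur in the sample. Given this event, $\widehat g_{n,1}$ is distributed as follows.

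| $\widehat g_{n,1}(x)$ | Probability | Its error | Error after the best $G$ |
|---|---|---|---|
| $x$ | $9/16$ | $1/4$ | $1/4$ |
| $1-x$ | $1/16$ | $3/4$ | $1/4$ |
| constant | $6/16$ | $1/2$ | $1/2$ |

Hence $L_n^*\to11/32$. The four fixed maps $G$ have limiting errors $3/8$, $5/8$, $1/2$ and $1/2$, so $L_n^\circ\to3/8$. By Theorem 1(i), $L(G_{n,\widehat k})-L_n^\circ\to-1/32$.

## 4 Proofs

PROOF OF THEOREM 1

We apply the following lemma twice.

**Lemma 1** *Let $\widehat\mu$ be the empirical distribution of $N$ independent draws from a distribution $\mu$ on a set of $d$ points. Let $A$ and $B$ be random subsets, which may depend on the draws in any way. If $\widehat\mu(A)\le\widehat\mu(B)$ almost surely, then $\mathbb E[\mu(A)-\mu(B)]\le\sqrt{d/N}$.*

Fix $k$. In Steps 1 and 2, all probabilities, including $L(\cdot)$, are conditional on $\mathbb T_m$. The pairs $(Z,Y),(Z_1,Y_1),\dots,(Z_\ell,Y_\ell)$ are then independent, with a common law $\mu$ on $\{0,1\}^{J+1}$. Let $E(G)=\{(z,y):G(z)\ne y\}$ be the error set of a map $G$, and let $G^*$ minimize $\mu(E(G))$. Any random map $G$ independent of $(Z,Y)$ satisfies

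$$
L(G)=\mathbb E\,\mu(E(G))\ge L(G^*).\tag{4}
$$

*Step 1: the choice of $\widehat k$.* Let $\widehat\mu$ be the empirical distribution of the $\ell$ pairs $(Z_i,Y_i)$. The definition of $\widehat k$ says that $\widehat\mu(E(G_{n,\widehat k}))\le\widehat\mu(E(G_{n,k}))$. By Lemma 1 and the equality in (4),

$$
L(G_{n,\widehat k})-L(G_{n,k})\le\sqrt{2^{J+1}/\ell}.\tag{5}
$$

*Step 2: the vote.* Condition further on $Z,Z_1,\dots,Z_\ell$ and $U$. This fixes $S$ and the $k$ neighbors of $Z$. If $S\ge k$, each of these neighbors has $Z_i=Z$, so their $k$ labels and $Y$ are independent with the common law $\pi=\mu(\cdot\mid Z)$ on $\{0,1\}$. Put

$$
A=\{y:y\ne G_{n,k}(Z)\},\qquad B=\{y:y\ne G^*(Z)\}.
$$

Since $G_{n,k}(Z)$ wins the vote, $A$ contains no more of the $k$ labels than $B$ does. The conditional error probability of $G_{n,k}$ minus that of $G^*$ is $\mathbb E[\pi(A)-\pi(B)]$, which is at most $\sqrt{2/k}$ by Lemma 1. If $S<k$, the difference of these error probabilities is at most $1$. Therefore

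$$
L(G_{n,k})-L(G^*)\le\sqrt{2/k}+\mathbb P\{S<k\}.\tag{6}
$$

*Conclusion.* Add (5) and (6), use (4) for the lower bound, and average over $\mathbb T_m$. The average of $L(G^*)$ is $L_m^*$, so this proves (3). In (3), let $n\to\infty$ and then $k\to\infty$. By Assumption A, which holds by Proposition 1,

$$
L(G_{n,\widehat k})=L_m^*+o(1).
$$

Under $\mathrm B^*$ we have $L_n^*=L_m^*+o(1)$, which gives (i). Under $\mathrm B^\circ$ we have $L_n^\circ=L_m^\circ+o(1)$, so

$$
L(G_{n,\widehat k})-L_n^\circ=-(L_m^\circ-L_m^*)+o(1).
$$

This gives (ii), because $L_m^\circ\ge L_m^*$. By (1), each of (i) and (ii) implies (iii). □

PROOF OF LEMMA 1

Since $\widehat\mu(A)\le\widehat\mu(B)$,

$$
\mu(A)-\mu(B)\le\sum_w\big(\mu(w)-\widehat\mu(w)\big)\big(\mathbb I_A(w)-\mathbb I_B(w)\big)\le\sum_w|\mu(w)-\widehat\mu(w)|.
$$

Each $\widehat\mu(w)$ has mean $\mu(w)$ and variance at most $\mu(w)/N$. By the Cauchy–Schwarz inequality, the last sum has expectation at most $\sum_w\sqrt{\mu(w)/N}\le\sqrt{d/N}$. □

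PROOF OF PROPOSITION 1

We use the standard leave-one-out argument. Call an entry of the list $Z,Z_1,\dots,Z_\ell$ *rare* if its value occurs at most $k$ times in the list. At most $2^Jk$ entries are rare, and by exchangeability all $\ell+1$ entries are equally likely to be rare. Finally, $S<k$ exactly when the first entry is rare. □

PROOF OF REMARK 4

Here each evaluation point has its own independent copy of $U$. Display (4) and Step 2 apply as before, with the copy belonging to the new observation, so only Step 1 changes.

Let $q_k(z,y)=\mathbb P\{G_{n,k}(z)\ne y\mid\mathbb T_n\}$, and write $\mu(q)$ and $\widehat\mu(q)$ for the integrals of a function $q$. The left side of (5) equals $\mathbb E[\mu(q_{\widehat k})-\mu(q_k)]$.

Given $\mathbb T_n$, the error $\widehat R_k$ is an average of $\ell$ independent indicators and has mean $\widehat\mu(q_k)$. By Hoeffding's inequality [7], such an average differs from its mean by more than $t$ with probability at most $2e^{-2\ell t^2}$. Put $\delta=\max_{k\le\ell}|\widehat R_k-\widehat\mu(q_k)|\le1$. Taking $t=\sqrt{(\log\ell)/\ell}$ and a union bound gives $\mathbb E\,\delta\le t+2/\ell$.

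Now $\widehat\mu(q_{\widehat k})\le\widehat\mu(q_k)+2\delta$ and $|q_{\widehat k}-q_k|\le1$, so

$$
\mu(q_{\widehat k})-\mu(q_k)\le\sum_w|\mu(w)-\widehat\mu(w)|+2\delta.
$$

Taking expectations as in Lemma 1 gives (5) with the additional term $2t+4/\ell$, which tends to zero. □
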